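\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{Causal Description Gaps Without Ambiguity:\\ Exponential Separations Across Pearl's Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal description gap counts the bits needed to pass from one rung of Pearl's hierarchy to the next. Its lower bounds have come from ambiguity: many higher-rung answers fit the same lower-rung answers. We show that the rungs remain exponentially far apart when the data determine the answer. Our models use the instrumental-variable diagram on $n$ binary variables, and every model that approximately fits the observations approximately agrees on a target causal probability. First, a program allowed $2^{\Omega(n)}$ exact lower-rung queries and unlimited computation can need $2^{\Omega(n)}$ bits to approximate the target across contexts, although $O(1)$ bits suffice with unlimited queries. Second, in explicit models every lower-rung probability is computable in polynomial time, while approximating the target is $\EXP$-hard. Both separations are unconditional. They hold from observations to interventions, from all hard interventions to two-world counterfactuals, and from $k$ worlds to $k+1$ for every $k$. We give a matching complexity upper bound for arbitrary diagrams. Finally, we prove that every succinct law compatible with a diagram has a small approximate causal generative model if and only if $\NEXP\subseteq\Ppoly$.
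\end{abstract}

\section{Introduction}

Pearl's hierarchy separates questions about observations, interventions, and counterfactuals~\cite{pearl}. The usual reason that the rungs differ is non-identification: two models can agree on one rung and disagree on the next~\cite{cht}. Emadi~\cite{emadi} measures this difference in bits. His constructions have gaps as large as $\Theta(n^2)$, and in each of them the gap is essentially the logarithm of the number of compatible answers. But \emph{is ambiguity the only obstacle}? Suppose that we know the causal diagram, that we can obtain any lower-rung probability exactly, and that these data determine the answer we want. Can we then reach it with a short description and a reasonable amount of work?

We show that we cannot, at any rung. We study structural causal models (SCMs) in which an instrument $Z$ affects a treatment $X$, the treatment affects an outcome $Y$, and a hidden cause affects $X$ and $Y$. The instrument and treatment are bit strings, and the outcome has constantly many bits. For the laws we construct, the sharp bounds of Balke and Pearl~\cite{bp} on a target probability collapse to a point. That point is nevertheless exponentially costly to recover from the rung below.

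\paragraph{Answers that are forced and hidden.}
A hard answer is easy to hide if it need not be identified. For example, one can write a hard function into the hidden string of the modular-XOR family of~\cite{emadi}. A simple model then explains the same data and gives a different answer. We need the data to force the hard answer in \emph{every} model that fits them, while no lower-rung query helps to find it. Zero-knowledge proofs have this combination of properties. In our models the potential outcomes form a masked proof, observations verify it, experiments probe it without learning anything, and a counterfactual decodes it.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A general construction.} We turn any formula that robustly forces one bit into an instrumental SCM. Its observations determine that bit as a causal probability, while its lower-rung answers are averages of terms that each depend on a few clauses (Theorem~\ref{thm:compile}).
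\item \textbf{Exponential gaps in bits.} With $2^{\Omega(n)}$ lower-rung queries allowed, the description gap can be $2^{\Omega(n)}$, although the target has no ambiguity and is stable under constant total-variation error (Theorem~\ref{thm:bits}).
\item \textbf{A computational hierarchy theorem.} All answers on one rung can be computable in polynomial time while a determined answer on the next rung requires exponential time. No complexity assumption is needed (Theorem~\ref{thm:time}). Theorem~\ref{thm:complete} gives the exact complexity of the general problem.
\item \textbf{The size of causal generative models.} Succinct compatible laws always have small approximate causal models if and only if $\NEXP\subseteq\Ppoly$ (Theorem~\ref{thm:gen}).
\item \textbf{The role of confounding.} Without hidden common causes, polynomially many queries and bits always suffice (Proposition~\ref{prop:markov}).
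\end{enumerate}
Table~\ref{tab} summarizes the separations.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Given} & \textbf{Target} & \textbf{Gap, all queries} & \textbf{Gap, bounded queries} & \textbf{Time: given / target}\\
\midrule
Observations & Intervention & $O(1)$ & $2^{\Theta(n)}$ & $n^{O(1)}$ / $2^{\Omega(n)}$\\
All interventions & Two worlds & $O(1)$ & $2^{\Theta(n)}$ & $n^{O(1)}$ / $2^{\Omega(n)}$\\
$k$ worlds & $k+1$ worlds & $O(1)$ & $2^{\Theta(n)}$ & $n^{O(1)}$ / $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{In every row, the observations and the diagram determine the target. The gap columns refer to Theorem~\ref{thm:bits}, where the query bound is itself exponential in $n$. The last column refers to Theorem~\ref{thm:time}.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Pearl's hierarchy and description length.}
The Causal Hierarchy Theorem~\cite{cht} and the description gaps of Emadi~\cite{emadi} concern answers that the lower rung leaves open. We keep Emadi's measure and bound the access to the lower rung. Our two-world target is his XOR test, with the hidden bit now forced by the data.

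\paragraph{Complexity of causal reasoning.}
Moss\'e, Ibeling, and Icard~\cite{mosse} show that satisfiability is no harder for several causal languages than for their probabilistic counterparts. With summation, D\"orfler et al.~\cite{dorfler} obtain $\mathsf{NP}^{\mathsf{PP}}$-, $\mathsf{PSPACE}$-, and $\NEXP$-completeness on the three rungs, and Bl\"aser et al.~\cite{blaser} add graph constraints. These results ask whether a model exists, and the three classes are not known to differ. In our problem a model exists, the answer is unique, and the separation is unconditional. For a fully specified SCM, Han, Chen, and Darwiche~\cite{han} show that small treewidth makes counterfactuals tractable as well. Our results show that tractability of the lower-rung answers has no such consequence. Wang and Kwiatkowska~\cite{wang} prove that exact back-door adjustment is $\#\mathsf P$-hard for tractable probabilistic circuits. That quantity can be approximated by sampling, whereas our targets are hard at constant error.

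\paragraph{Bounds and generative models.}
Sharp causal bounds can be written as linear or polynomial programs over response functions~\cite{bp,zhang}, and finitely many latent states suffice~\cite{rosset}. Neural causal models replace these programs by fitting a generative model that respects the diagram~\cite{xia}. Theorem~\ref{thm:gen} addresses how large that model must be. Bynum, Ranganath, and Cho~\cite{bynum} define a computational notion of identifiability relative to a search procedure and study it empirically.

\paragraph{Proof systems.}
Our tools come from zero-knowledge multi-prover proofs and probabilistically checkable proofs (PCPs)~\cite{bgkw,dfkns,kpt}. We use products of secret shares as in private circuits~\cite{isw}, and Tseitin's parity constraints on a graph~\cite{tseitin}. Broadbent and Grilo~\cite{bg} use simulatable local views to prove hardness of a marginal problem. Hardness for classical hidden-variable models goes back to~\cite{pitowsky,bfl}, and the link between Bell and instrumental models is developed in~\cite{himbeeck}. Our contribution is to arrange these ideas so that verification is observational, every hard intervention is harmless, and all lower-rung marginals remain exactly computable.

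\section{Framework: Description Gaps with Bounded Access}

\subsection{Models and Causal Answers}

A \emph{diagram} $G$ consists of a DAG on $n$ binary variables and a list of latent roots with their children. An SCM on $G$ makes each variable a function of its parents, its latent roots, and a private noise. The roots and noises are independent and otherwise arbitrary. We write $\Obs(M)$ for the observational law.

\begin{definition}[World queries]
For $k\ge1$, a query in $\W_k$ consists of $k$ hard interventions, each on any set of variables, and an event about the $k$ resulting $n$-bit vectors. The event is given by a decision tree. The answer $q(M)$ is its probability when all $k$ worlds share the same roots and noises. The class $\W_0$ has one world and no intervention.
\end{definition}

Thus $\W_0$ contains all observational marginals, $\W_1$ contains all marginals under all hard interventions, and $\W_2$ is the first counterfactual class. Throughout, $k$ is fixed and constants may depend on it.

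\begin{definition}[Instrumental diagram]
The variables form three blocks $Z,X,Y$. Every bit of $Z$ points to every bit of $X$, and every bit of $X$ points to every bit of $Y$. One latent root points to all bits of $X$ and $Y$. There are no other edges.
\end{definition}

An SCM on this diagram amounts to a product law for $Z$ and a random pair of functions $(\xi,\eta)$, independent of $Z$, with $X=\xi(Z)$ and $Y=\eta(X)$. An intervention overwrites the chosen bits. We call $\eta$ the \emph{table} and the values of $X$ \emph{addresses}. A \emph{position} is an address together with the index of one outcome bit.

\subsection{Determined Answers and Bounded Gaps}

\begin{definition}[Determination]
Let $M$ be an SCM on $G$. Its observations \emph{$\Lambda$-determine} $q$ if every SCM $M'$ on $G$ satisfies
\[
|q(M')-q(M)|\le\Lambda\cdot\TV(\Obs(M'),\Obs(M)).
\]
\end{definition}

This is a stable form of point identification at the law $\Obs(M)$. It does not require $q$ to be identified at every law on $G$.

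To measure bits, we ask one causal question in many contexts, such as the values of a baseline covariate. A \emph{model with contexts} is a family $M=(M_c)_{c\in\bits^\ell}$ of SCMs on one diagram.

\begin{definition}[Bounded gap]
The gap $\Delta^T_\varepsilon(q\mid\W_k;M)$ is the length of the shortest program that, on input $(G,q,c)$ for any $c$, outputs $q(M_c)$ to within $\varepsilon$ after at most $T$ oracle calls. A call names any context $c'$ and any $q'\in\W_k$, and returns $q'(M_{c'})$ exactly. Running time is unrestricted.
\end{definition}

All models supplied to the oracle have rational answers. For $T=\infty$ this is the approximate gap of~\cite{emadi} for the answers $(q(M_c))_c$, with the diagram given.

\section{Forcing a Hidden Bit}
\label{sec:construction}

We now convert formulas into instrumental SCMs. Full proofs are in Appendix~\ref{app:construction}. Arithmetic on bits is over $\mathbb F_2$.

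\begin{definition}[Forcing formula]
A \emph{$(J,r)$-formula} $\Psi$ has variables named by $r$-bit strings, including a distinguished variable $b$ with a fixed name. It has a clause $\Psi(j,\rho)$ for every $j\in[J]$ and $\rho\in\bits^r$. Each clause is a disjunction of four literals on distinct variables. For an assignment $w$, let $\rej(w)$ be the fraction of $\rho$ for which $w$ violates some $\Psi(j,\rho)$.

The formula \emph{$\sigma$-forces} $\beta\in\bits$, where $0<\sigma\le1$, if it is satisfiable and $\rej(w)\ge\sigma$ whenever $w_b\ne\beta$. It is \emph{affine} if, for each $j$, the signs do not depend on $\rho$ and the four variable names are given affine functions of $\rho$.
\end{definition}

Shorter clauses can be \emph{padded} by repeatedly replacing $C$ with $C\vee v$ and $C\vee\neg v$ for fixed dummy variables $v$. This multiplies $J$ by at most $8$ and preserves forcing and affinity.

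\begin{theorem}[From formulas to causal models]
\label{thm:compile}
Fix $k\ge0$, and let $\Psi$ be a $(J,r)$-formula that $\sigma$-forces $\beta$. There are an instrumental SCM $M_\Psi$ on $\Theta(r+\log J)$ variables and a query $q_k\in\W_{k+1}$ with the following properties. The diagram and query depend only on $k,J,r$.
\begin{enumerate}
\item \textbf{Determination.} The observations $O(J/\sigma)$-determine $q_k$. Its value is $\val_k(\beta)$, where $\val_0(\beta)=\frac14+\frac\beta2$ and $\val_k(\beta)=\beta$ for $k\ge1$.
\item \textbf{Locality.} For $q\in\W_k$, the answer $q(M_\Psi)$ is the average of numbers $g(q,z)$ over all instrument values $z$. Each $g(q,z)$ is a multiple of a fixed $2^{-O(1)}$. It depends only on $q$, $z$, and at most $\max(k,1)$ clauses, whose indices are determined by $q$ and $z$.
\item \textbf{Efficiency.} If $\Psi$ is affine, then every $q\in\W_k$ can be answered exactly from $\Psi$ in time polynomial in $J$, $r$, and $|q|$.
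\end{enumerate}
\end{theorem}

The algorithm in part 3 uses neither $\beta$ nor a satisfying assignment.

\subsection{The Counterfactual Construction}

Let $k\ge1$, put $t=(k+1)^2$, and fix a satisfying assignment $w$. Independently for each variable $v$, draw \emph{shares} $s_{v,1},\dots,s_{v,t}$ uniformly subject to $\sum_i s_{v,i}=w_v$.

Consider the clause with index $\kappa=(j,\rho)$ and variables $v_1,\dots,v_4$. Put $\nu_i=1$ if its $i$th literal is positive and $\nu_i=0$ otherwise. For $a\in[t]^4$ define
\begin{equation}
\tau_{\kappa,a}=\prod_{i=1}^4\bigl(s_{v_i,a_i}+\nu_i\mathbf 1[a_i=1]\bigr),
\qquad\text{so that}\qquad
\sum_a\tau_{\kappa,a}=\prod_{i=1}^4(w_{v_i}+\nu_i).
\label{eq:terms}
\end{equation}
The last product is $1$ exactly when the clause is violated.

Place $[t]^4$ on a cycle, and let $\Gamma$ join all pairs at cyclic distance at most $k+1$. This graph is $(2k+2)$-regular and $(2k+2)$-connected~\cite{harary}. Independently for each $\kappa$, draw edge \emph{labels} $h_{\kappa,e}$ uniformly subject to
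\begin{equation}
\sum_{e\ni a}h_{\kappa,e}=\tau_{\kappa,a}\qquad\text{for all }a\in[t]^4.
\label{eq:check}
\end{equation}
Solutions exist because $\Gamma$ is connected and the right sides sum to zero.

The outcome has $k+1$ bits. The table $\eta$ stores the shares of $v$ at addresses $(v,0),\dots,(v,k)$, with $k+1$ shares at each. It stores $h_{\kappa,e}$ as the first bit at address $(\kappa,e)$. Its other bits are independent fair coins. Addresses are written by concatenating a type tag and these components, padded to a common length. Each equation~\eqref{eq:check} is a \emph{check} $(\kappa,a)$. It reads $m=2k+6$ positions, listed with the four shares first.

\begin{lemma}[Masking]
\label{lem:mask}
Take at most $k$ checks and at most $k$ addresses. The bits read by these checks or stored at these addresses are uniformly distributed over the strings that satisfy the chosen checks. The number of such strings is a power of two.
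\end{lemma}

A \emph{template} is a triple $\theta=(j,a,\alpha')\in[J]\times[t]^4\times\bits^{m-1}$. List the templates, with repetitions, so that the list length $D=O(J)$ is a power of two. The instrument $Z=(\theta,\rho)$ is a uniform list entry and a uniform $\rho\in\bits^r$. It names the check $((j,\rho),a)$ and the unique extension $\alpha\in\bits^m$ of $\alpha'$ that \emph{violates} this check. Define
\[
X:=\text{the address of the first position of the check at which $\eta$ differs from $\alpha$},\qquad Y:=\eta(X).
\]
Such a position exists because $\eta$ satisfies every check. The latent root is $\eta$ itself.

The target $q_k$ uses the $k+1$ worlds $\mathrm{do}(X=(b,i))$, $0\le i\le k$. It asks for the probability that all their outcome bits together have odd parity.

\emph{Proof sketch of Theorem~\ref{thm:compile} for $k\ge1$.} The instrument alleges a violation, and the treatment points to an entry that refutes it. The outcome cannot see the instrument. Hence any fitting model must usually hold a table with few violations, and that table decodes to $w_b=\beta$. On the other hand, each world involves one check and one address, so Lemma~\ref{lem:mask} gives the law of any $k$ worlds. For an affine formula, averaging over $\rho$ reduces to counting solutions of linear systems.

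\subsection{The Interventional Construction}
\label{sec:zero}

For $k=0$ we must force the marginal law of one table entry without revealing it. Add variables $f_{\gamma,i}$ for $\gamma\in\bits$ and $i\in[3]$. For every $\rho$, add the padded clauses
\[
(b\ne\gamma)\vee\neg f_{\gamma,i}\vee\neg f_{\gamma,i'}\qquad(i\ne i').
\]
Draw $I$ uniformly from $\{0,1,2,3\}$, and extend $w$ by $f_{\beta,i}=\mathbf 1[I=i]$ and $f_{1-\beta,i}=\mathbf 1[I=0]$. Build the table for this assignment as above, with $k=1$.

Add seven addresses. The first bit at $d_{\gamma,i}$ is $f_{\gamma,i}$, and the first bit at $*$ is $\beta+\mathbf 1[I=0]$. Their second bits are fair coins. For each $(\gamma,i)$, add two checks:
\begin{itemize}
\item The \emph{link} requires the first bit at $d_{\gamma,i}$ to equal the sum of the four shares of $f_{\gamma,i}$.
\item The \emph{implication} reads the first bits at $d_{\gamma,i}$ and $*$, in that order, and forbids $(1,1-\gamma)$.
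\end{itemize}
Each violating pattern of a new check becomes a template, with $X$ defined by the same first-difference rule. Finally, add a \emph{read} template for each $(\gamma,i)$, which sets $X:=d_{\gamma,i}$. The list length $D$ now counts the new templates too. The target is $q_0=\Pr[Y_1=1\mid\mathrm{do}(X=*)]$.

\emph{Proof sketch for $k=0$.} Each event $f_{\gamma,i}=1$ has probability $1/4$ and forces the entry at $*$ to be $\gamma$. Separately, these events look the same for both values of $\beta$. The masked clauses force the three events with $\gamma=\beta$ to be disjoint, so the entry equals $\beta$ with probability $3/4$.

\section{Separations Without Ambiguity}
\label{sec:separations}

We apply Theorem~\ref{thm:compile} to two families of formulas. Full proofs are in Appendix~\ref{app:separations}.

\subsection{Exponential Gaps in Bits}

\begin{theorem}[Description separation]
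\label{thm:bits}
Fix $k\ge0$ and $0\le\varepsilon<1/4$. For every large $\ell$ there is a family of instrumental models with contexts $c\in\bits^\ell$ on $n=\Theta(\ell)$ variables such that:
\begin{enumerate}
\item \textbf{No ambiguity.} In every member $M$ and every context, the observations $O(1)$-determine $q_k$. Moreover, $\Delta^\infty_0(q_k\mid\W_0;M)=O(1)$.
\item \textbf{Lower bound.} Let $T=\lfloor2^{\ell/2}\rfloor$. Under uniform hidden parameters, with probability $1-2^{-\Omega(T)}$,
\[
\Delta^T_\varepsilon(q_k\mid\W_k;M)\ge T/6.
\]
\end{enumerate}
\end{theorem}

Listing the answers takes $2^\ell+O(1)$ bits, so this gap is $2^{\Theta(n)}$.

\emph{Proof sketch.} In each context, the formula forces the generalized inner product of several long random strings, and each clause depends on at most one string. By locality, a lower-rung query has a short multiparty communication protocol. The forced bit has no short protocol. A short program therefore fails in one of many independent contexts.

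\subsection{A Computational Hierarchy Theorem}

\begin{theorem}[Computational separation]
\label{thm:time}
Fix $k\ge0$ and $0\le\varepsilon<1/4$. There is a computable family $(M_c)_{c\in\bits^*}$ of instrumental SCMs on $n=\Theta(|c|)$ variables such that:
\begin{enumerate}
\item Given $c$ and any $q\in\W_k$, the exact answer $q(M_c)$ is computable in polynomial time.
\item The observations of $M_c$ $n^{O(1)}$-determine $q_k$.
\item Approximating $q_k(M_c)$ to within $\varepsilon$ is $\EXP$-hard. No deterministic algorithm does so in time $2^{o(n)}$, even with an oracle for $\W_k$.
\end{enumerate}
\end{theorem}

For $k=1$, every experiment can be predicted efficiently, and all models that fit the data agree on a two-world counterfactual. Computing that counterfactual is provably intractable.

\emph{Proof sketch.} The PCP of Ben-Sasson and Viola~\cite{bsv} gives an affine formula that forces the result of an exponential-time computation. Apply Theorem~\ref{thm:compile} and the time hierarchy theorem.

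No other diagram produces harder instances, in the following sense. An instance of \textsc{Determined Answer} consists of a diagram $G$, a circuit computing the probability table of a law $P$, a world query $q$, and an integer $d$ in unary. We are promised that some SCM on $G$ generates $P$. We are also promised that the SCMs on $G$ within total variation $1/d$ of $P$ either all have $q\le1/3$ or all have $q\ge2/3$. The task is to decide which.

\begin{theorem}[Optimality]
\label{thm:complete}
\textsc{Determined Answer} is complete for promise-$\NEXP$ $\cap$ promise-$\mathsf{coNEXP}$. Hardness holds on instrumental diagrams with the target $q_k$, for every fixed $k\ge0$.
\end{theorem}

\subsection{The Size of Causal Generative Models}

A \emph{circuit SCM} uses strings of fair bits as roots and noises, and Boolean circuits as mechanisms. Its size is the total number of these bits and gates.

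\begin{theorem}[Small causal models]
\label{thm:gen}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Whenever a circuit $C$ computes the probability table of a law $P$ generated on a diagram $G$, and $d\ge1$, some circuit SCM on $G$ of size $(|G|+|C|+d)^{O(1)}$ is within total variation $1/d$ of $P$.
\item[(b)] Statement (a) holds for instrumental diagrams.
\item[(c)] $\NEXP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

Unless this collapse occurs, a law can have a small predictive model and no small causal model on the correct diagram.

\emph{Proof sketch.} A small SCM that fits our law is a short, randomly checkable certificate for a nondeterministic exponential-time computation. Conversely, the mechanism tables of a fitting SCM are an exponentially long witness, and the collapse compresses such witnesses~\cite{ikw}.

\section{How Assumptions Change the Gap}
\label{sec:assumptions}

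The exponential gap requires confounding. The next result is proved in Appendix~\ref{app:assumptions}.

\begin{proposition}[No hidden common causes]
\label{prop:markov}
Fix $k\ge1$ and $\varepsilon>0$, and let $G$ have no latent roots. Suppose that, in each context $c\in\bits^\ell$, all SCMs on $G$ with law $\Obs(M_c)$ agree on $q\in\W_k$. Then $\Delta^T_\varepsilon(q\mid\W_0;M)=O(\ell n\log(2n))$ for some $T=O(\ell n)$.
\end{proposition}

Three other features of the construction can be relaxed.

\begin{remark}[Positivity]
With probability $\lambda$, replace all bits of $X$ and $Y$ by fair coins. The new law is strictly positive and within $\lambda$ of the old one. Every model generating it therefore has its target within $\Lambda\lambda$ of $\val_k(\beta)$. Each lower-rung answer is a known affine function of the old answer. Taking $\lambda=2^{-n}$ preserves both lower bounds, with an identified interval of width $2^{-\Omega(n)}$.
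\end{remark}

\begin{remark}[Single-node targets]
For $k\in\{0,1\}$, add a fair instrument bit $Z_0$ that sends $X$ to a fixed address $x^\circ$ when $Z_0=1$. For $k=1$, take $x^\circ=(b,0)$, which differs from $(b,1)$ in one bit. For $k=0$, take an unused address that differs from $*$ in one bit. Intervene on that bit alone, and intersect the target event with $Z_0=1$. This halves the target value. A world with $Z_0=1$ reads one address and no check, so locality and efficiency persist. In a model at distance $\delta$, the event $Z_0=1$, $X\ne x^\circ$ has probability at most $\delta$, and the part $Z_0=0$ controls the table as before. The separations thus hold with $\varepsilon<1/8$ for targets in the single-node classes of~\cite{emadi}.
\end{remark}

\begin{remark}[Coarse fit]
Take $N$ disjoint copies of a model whose observations $\Lambda$-determine $q$. Any SCM on the combined diagram has a product law. Suppose its distance from the true law is at most $0.99$, and let $\delta_i$ be the distance in copy $i$. The Hellinger affinity is multiplicative and lies between $1-\TV$ and $\sqrt{1-\TV^2}$. Hence $\sum_i\delta_i^2\le2\ln100$, and the average target over the copies has error $O(\Lambda/\sqrt N)$. Polynomially many copies therefore make the $\EXP$-hard answer of Theorem~\ref{thm:time} stable at total variation $0.99$.
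\end{remark}

\section{Conclusion}

Identification does not close the distance between the rungs of Pearl's hierarchy. A stably determined answer can cost exponentially many bits when lower-rung access is bounded, and exponential time when the lower rung is tractable. The same separation recurs with each additional counterfactual world.

These are worst-case results. They use long instruments and treatments, and the determination comes from inequality constraints at a particular law. It applies to the target answers, while other higher-rung answers may remain ambiguous. Instrumental diagrams admit the separations and unconfounded diagrams do not. Classifying the remaining diagrams is open.

\begin{thebibliography}{99}\small
\bibitem{bfl} L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput. Complexity}, 1991.
\bibitem{bns} L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 1992.
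\bibitem{bp} A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.}, 1997.
\bibitem{cht} E. Bareinboim, J. Correa, D. Ibeling, T. Icard. On Pearl's hierarchy and the foundations of causal inference. In \emph{Probabilistic and Causal Inference}, ACM, 2022.
\bibitem{bgkw} M. Ben-Or, S. Goldwasser, J. Kilian, A. Wigderson. Multi-prover interactive proofs: how to remove intractability assumptions. \emph{STOC}, 1988.
\bibitem{bghsv} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
\bibitem{bsv} E. Ben-Sasson, E. Viola. Short PCPs with projection queries. \emph{ICALP}, 2014.
\bibitem{blaser} M. Bl\"aser, J. D\"orfler, M. Li\'skiewicz, B. van der Zander. Probabilistic and causal satisfiability: constraining the model. arXiv:2504.19944, 2025.
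\bibitem{bg} A. Broadbent, A. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{FOCS}, 2020.
\bibitem{bynum} L. Bynum, R. Ranganath, K. Cho. Computational identifiability. arXiv:2606.19361, 2026.
\bibitem{dr} I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. \emph{SIAM J. Comput.}, 2006.
\bibitem{dorfler} J. D\"orfler, B. van der Zander, M. Bl\"aser, M. Li\'skiewicz. From probability to counterfactuals: the increasing complexity of satisfiability in Pearl's causal hierarchy. arXiv:2405.07373, 2024.
\bibitem{dfkns} C. Dwork, U. Feige, J. Kilian, M. Naor, S. Safra. Low communication 2-prover zero-knowledge proofs for NP. \emph{CRYPTO}, 1992.
\bibitem{emadi} S. M. Emadi. The causal description gap: information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.
\bibitem{gt} R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. \emph{FOCS}, 2000.
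\bibitem{han} Y. Han, Y. Chen, A. Darwiche. On the complexity of counterfactual reasoning. \emph{IJCAI}, 2023.
\bibitem{harary} F. Harary. The maximum connectivity of a graph. \emph{Proc. Natl. Acad. Sci. USA}, 1962.
\bibitem{ikw} R. Impagliazzo, V. Kabanets, A. Wigderson. In search of an easy witness: exponential time vs.\ probabilistic polynomial time. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{isw} Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
\bibitem{kpt} J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. \emph{STOC}, 1997.
\bibitem{mosse} M. Moss\'e, D. Ibeling, T. Icard. Is causal reasoning harder than probabilistic reasoning? arXiv:2111.13936, 2021.
\bibitem{pearl} J. Pearl. \emph{Causality}, 2nd ed. Cambridge University Press, 2009.
\bibitem{pitowsky} I. Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Math. Program.}, 1991.
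\bibitem{rosset} D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.}, 2018.
\bibitem{tseitin} G. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic II}, 1968.
\bibitem{himbeeck} T. Van Himbeeck et al. Quantum violations in the instrumental scenario and their relations to the Bell scenario. \emph{Quantum}, 2019.
\bibitem{wang} B. Wang, M. Kwiatkowska. Compositional probabilistic and causal inference using tractable circuit models. \emph{AISTATS}, 2023.
\bibitem{williams} R. Williams. Improving exhaustive search implies superpolynomial lower bounds. \emph{SIAM J. Comput.}, 2013.
\bibitem{xia} K. Xia, K.-Z. Lee, Y. Bengio, E. Bareinboim. The causal-neural connection: expressiveness, learnability, and inference. \emph{NeurIPS}, 2021.
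\bibitem{zhang} J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:construction}}
\label{app:construction}

\subsection{Masking and Soundness}

We use a standard fact about connected graphs. The system $\sum_{e\ni a}h_e=g_a$, with one equation per vertex, is solvable over $\mathbb F_2$ exactly when $\sum_a g_a=0$. The number of solutions is then independent of $g$, and every proper subset of the equations is linearly independent.

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Call the bits in the statement \emph{exposed}. A check reads at most one share of each variable, since the variables of a clause are distinct. An address holds at most $k+1$ shares. Hence at most $k+k(k+1)=t-1$ shares of any variable are exposed, and all exposed shares are independent fair bits.

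Condition on all shares and fix $\kappa$. Let $S$ be the set of vertices $a$ for which $(\kappa,a)$ is a chosen check. Let $F$ be the set of edges with exposed labels. It consists of the edges meeting $S$ and at most $k$ others. Since $|S|\le k$, the graph $\Gamma-S$ is $(k+2)$-connected. Thus $\Gamma'=(\Gamma-S)-F$ is connected.

Fix any labels on $F$ that satisfy the equations at $S$. The remaining equations form a system on $\Gamma'$ whose right sides have sum
\[
\sum_{a\notin S}\Bigl(\tau_{\kappa,a}+\sum_{e\in F,\,e\ni a}h_{\kappa,e}\Bigr)
=\sum_{a\in[t]^4}\Bigl(\tau_{\kappa,a}+\sum_{e\in F,\,e\ni a}h_{\kappa,e}\Bigr)=0.
\]
The first equality holds because the terms at $S$ vanish. The second holds because $w$ satisfies the clause and each label occurs twice. All such labelings of $F$ therefore have the same positive number of extensions.

So the exposed labels are uniform over the $2^{|F|-|S|}$ solutions of the equations at $S$. These equations involve only exposed shares, and their number of solutions does not depend on the shares. Labels of different clauses are conditionally independent, and the other exposed bits are independent coins. The joint law is thus uniform on a set whose size is a power of two.
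\end{proof}

Call $(z,x,y)$ \emph{valid} if the check named by $z$ has a position with address $x$ at which the corresponding bit of $y$ differs from the pattern $\alpha$. Every observation of $M_\Psi$ is valid. For an arbitrary table $\eta'$, let $w(\eta')$ assign to each variable the sum of the bits in its share positions. The next lemma does not assume that $\Psi$ is satisfiable.

\begin{lemma}[Soundness]
\label{lem:sound}
For all functions $\xi',\eta'$, the triple $(z,\xi'(z),\eta'(\xi'(z)))$ is invalid for at least a $\rej(w(\eta'))/D$ fraction of instrument values $z$.
\end{lemma}

\begin{proof}
Suppose that $w(\eta')$ violates $\Psi(j,\rho)$. Evaluate~\eqref{eq:check} on $\eta'$ for this clause. The left sides sum to $0$, and by~\eqref{eq:terms} the right sides sum to $1$. Some check therefore fails. Its bits in $\eta'$ form a violating pattern $\alpha$, which is named by $(\theta,\rho)$ for some template $\theta$. No position of that check differs from $\alpha$, so no treatment value gives a valid triple.
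\end{proof}

\subsection{Proof of Theorem~\ref{thm:compile} for $k\ge1$}

\textbf{Determination.} For any SCM $M'$ with table $\eta'$, we have $q_k(M')=\Pr[w(\eta')_b=1]$. In particular, $q_k(M_\Psi)=\beta$.

Let $M'$ be at observational distance $\delta$ from $M_\Psi$. Its instrument law is within $\delta$ of uniform. Make the instrument uniform. This leaves the law of $\eta'$ unchanged and gives a model at distance at most $2\delta$, whose observations are invalid with probability at most $2\delta$. Since $(\xi',\eta')$ is independent of $Z$, Lemma~\ref{lem:sound} yields
\[
2\delta\ge\frac{\mathbb E\,\rej(w(\eta'))}{D}\ge\frac\sigma D\Pr[w(\eta')_b\ne\beta].
\]
Thus $|q_k(M')-\beta|\le2D\delta/\sigma$.

\textbf{Locality.} Fix $q\in\W_k$, and let $g(q,z)$ be the probability of its event given that the natural instrument value is $z$. World $i$ uses the value $z^i$ obtained by overwriting the intervened bits of $z$. This value names one check and one pattern.

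Fix indices $p_1,\dots,p_k\in[m]$ and strings $y^1,\dots,y^k\in\bits^{k+1}$. Let $x^i$ be the address of position $p_i$ of the $i$th check, with the treatment bits set in world $i$ overwritten. Consider the event
\begin{equation}
\text{for every $i$, the first difference in check $i$ is at position $p_i$, and }\eta(x^i)=y^i.
\label{eq:event}
\end{equation}
These events partition the probability space, and each determines all variables in all $k$ worlds. Each concerns only $k$ checks and $k$ fixed addresses. By Lemma~\ref{lem:mask}, its probability is a multiple of $2^{-k(m+k+1)}$ and can be computed from the $k$ named clauses. Summing over the events accepted by $q$ proves part 2.

\textbf{Efficiency.} Enumerate the natural template $\theta$, the indices $p_i$, the strings $y^i$, and the accepting leaves of the decision tree. There are $O(D|q|)$ choices. Fix one.

The template of each world is now fixed, and its second instrument component is affine in the natural $\rho$. Since $\Psi$ is affine, so are the $km$ addresses of the checks and the $k$ addresses $x^i$. The signs, the patterns, and the bit indices within addresses do not depend on $\rho$. By Lemma~\ref{lem:mask}, the probability of~\eqref{eq:event} therefore depends on $\rho$ only through which of these $km+k$ addresses coincide. For each coincidence pattern, we compute it by enumerating $O(1)$ bits.

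It remains to count the $\rho$ that have a given coincidence pattern and reach the chosen leaf. Reaching the leaf is a system of affine equations. So is the equality of two addresses. Inclusion--exclusion removes the $O(1)$ requirements that two addresses differ, and Gaussian elimination counts the solutions of each resulting system. Summing the weighted counts and dividing by $D2^r$ gives the exact answer. \qed

\subsection{Proof of Theorem~\ref{thm:compile} for $k=0$}

For every $I$, the extended assignment satisfies the new clauses and the table satisfies the links. If $f_{\beta,i}=1$, then $I\ne0$ and the first bit at $*$ is $\beta$. If $f_{1-\beta,i}=1$, then $I=0$ and that bit is $1-\beta$. The implications hold too, so the model is well defined. Its target is $\frac14+\frac\beta2$.

\textbf{Locality and efficiency.} Without intervention, templates for the checks~\eqref{eq:check} never use the seven new addresses. Conditional on $I$, the argument for $k=1$ applies to them and gives a law that does not depend on $I$.

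Each $f_{\gamma,i}$ is $\mathrm{Bernoulli}(1/4)$ for both values of $\beta$. Under a link or read template, $(X,Y)$ is a fixed function of this one variable, its shares, and a fair coin. Under an implication template, $(X,Y_1)=(d_{\gamma,i},0)$ if $f_{\gamma,i}=0$, and $(X,Y_1)=(*,\gamma)$ otherwise. In both cases $Y_2$ is a fair coin. Each of the $O(1)$ new templates thus has an explicit dyadic law that does not depend on $\beta$, $\rho$, or the clauses. Parts 2 and 3 follow.

\textbf{Determination.} Define validity for the new checks as before, and regard triples with a read template as valid. Given $M'$ at distance $\delta$, again make its instrument uniform. Let $B$ be the event that $w(\eta')_b\ne\beta$, or $w(\eta')$ violates a new clause, or $\eta'$ fails a new check.

On $B$, at least a $\sigma/D$ fraction of instrument values give invalid triples. In the first two cases this follows from Lemma~\ref{lem:sound}. In the third case, one template is invalid for every $\rho$. Hence $\Pr[B]\le2D\delta/\sigma$.

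Let $A_{\gamma,i}$ be the event that the first bit of $\eta'(d_{\gamma,i})$ is $1$. Fix a list entry holding the corresponding read template. In $M_\Psi$, the probability of this entry together with $X=d_{\gamma,i}$ and $Y_1=1$ is $1/(4D)$. In the modified $M'$ it is at most $\Pr[A_{\gamma,i}]/D$. Thus $\Pr[A_{\gamma,i}]\ge\frac14-2D\delta$, and
\[
\Pr[A_{\gamma,i}\setminus B]\ge\tfrac14-4D\delta/\sigma.
\]
Outside $B$, the links and new clauses make $A_{\beta,1},A_{\beta,2},A_{\beta,3}$ disjoint, and each implies $\eta'(*)_1=\beta$. Also, $A_{1-\beta,1}\setminus B$ implies $\eta'(*)_1=1-\beta$. Therefore
\[
\bigl|\Pr[\eta'(*)_1=\beta]-\tfrac34\bigr|\le12D\delta/\sigma,
\]
which proves part 1. \qed

\section{Proofs for Section~\ref{sec:separations}}
\label{app:separations}

Besides the deterministic time hierarchy theorem, we use four published results. Write $\mathsf E$ and $\mathsf{NE}$ for deterministic and nondeterministic time $2^{O(\ell)}$.

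\begin{description}
\item[(R1) Assignment testers~\cite{bghsv,dr}.] For every $\lambda>0$ there is $\sigma_0>0$ such that each circuit $\Phi(x)$ has a polynomial-size 3CNF $\psi(x,y)$ with the following properties. If $\Phi(x)=1$, then some $y$ satisfies $\psi$. If $x$ has relative Hamming distance at least $\lambda$ from $\Phi^{-1}(1)$, then every $y$ violates at least a $\sigma_0$ fraction of the clauses.

\item[(R2) Multiparty communication~\cite{bns}.] Fix $p\ge2$. Let $u_1,\dots,u_p\in\bits^N$ be independent and uniform, and let player $i$ see all of them except $u_i$. A deterministic protocol that broadcasts $o(N)$ bits computes $\mathrm{GIP}(u)=\sum_{j}\prod_i u_{i,j}\in\mathbb F_2$ with probability at most $\frac12+o(1)$.

\item[(R3) Projection PCPs~\cite{bsv}.] For $L\in\mathsf{NE}$, a polynomial-time algorithm maps $c\in\bits^\ell$ to a 3CNF $\phi$ on $p$ variables and maps $Q_1,\dots,Q_p:\bits^r\to\bits^r$, where $r=O(\ell)$. Each output bit of $Q_i$ is a constant, an input bit, or a negated input bit. If $c\in L$, then some $\pi:\bits^r\to\bits$ has $\phi(\pi(Q_1\rho),\dots,\pi(Q_p\rho))=1$ for all $\rho$. If $c\notin L$, then every $\pi$ achieves this for at most half of the $\rho$.

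\item[(R4) Easy witnesses~\cite{ikw,williams}.] $\NEXP\subseteq\Ppoly$ if and only if $\NEXP=\mathsf{MA}$. Under this condition, whenever a fixed exponential-time verifier accepts some witness for an input, it accepts one that is the truth table of a polynomial-size circuit.
\end{description}

\subsection{Proof of Theorem~\ref{thm:bits}}

\textbf{The formulas.} Let $N=2^\ell$ and $p=\max(k,1)+1$. Fix a linear code $\mathrm{Enc}:\bits^N\to\bits^{N'}$ with $N'=O(N)$ and relative distance at least $1/4$. Such a code exists by the Gilbert--Varshamov bound.

Let $\Phi$ take $p+1$ blocks of length $N'$. It accepts when the first $p$ blocks are codewords and every bit of the last block equals the GIP of their messages. This circuit has size $N^{O(1)}$. Apply (R1) with $\lambda=1/(8(p+1))$. Identify all variables of the last block with $b$, merge repeated literals, and delete tautologies.

For $u=(u_1,\dots,u_p)$, form $p+1$ lists of clauses. One is the tester just obtained. For each $i$, another consists of the unit clauses stating that block $i$ equals $\mathrm{Enc}(u_i)$. The lists are simultaneously satisfiable with $b=\mathrm{GIP}(u)$.

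Suppose an assignment has $b\ne\mathrm{GIP}(u)$ and violates less than $1/8$ of each unit list. An input accepted by $\Phi$ either has a codeword other than $\mathrm{Enc}(u_i)$ in some block $i$, or has the opposite last block. In both cases it is at relative distance at least $\lambda$ from the assignment. So at least a $\sigma_0$ fraction of the tester clauses are violated.

Choose $r=\Theta(\ell)$ large enough to name all variables and index each list. Repeat each list cyclically to length $2^r$. Each clause keeps at least half its relative weight. After padding, we obtain a formula $\Psi_u$ with $J=O(1)$ that $\Omega(1)$-forces $\mathrm{GIP}(u)$. For each $j$, the clauses $\Psi_u(j,\cdot)$ depend on at most one string $u_i$, with $i$ determined by $j$.

The hidden parameters are independent uniform tuples $u^c$, one for each context. Put $M_c=M_{\Psi_{u^c}}$.

\textbf{No ambiguity.} Theorem~\ref{thm:compile} gives $O(1)$-determination. With unlimited calls, a fixed program reads the observational table and solves a linear program for a law of $(\xi,\eta)$ that generates it. It then evaluates $q_k$ in that model. The result is exact by determination.

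\textbf{One context.} Fix a program, a context $c$, and all hidden parameters except $u^c$. Count a run as a failure if it does not halt or attempts more than $T$ calls.

The $p$ players can simulate the run on $c$. They already know the answers in other contexts. For a call $q$ in context $c$, each term $g(q,z)$ depends on at most $p-1$ of the strings. Some player, determined by $q$ and $z$, can therefore evaluate it. Each player broadcasts the sum of the terms assigned to that player, using $O(n)$ bits.

The total communication is $O(Tn)=o(N)$. Since $\varepsilon<1/4$, a successful output reveals $\mathrm{GIP}(u^c)$. By (R2), the run succeeds with probability at most $3/4$ when $\ell$ is large.

\textbf{Many contexts.} We expose contexts greedily, as in compression arguments for random oracles~\cite{gt}. Choose the first unexposed context, expose its parameters, and run the program on it. Expose the parameters of each context that the run queries, up to its $T$th call. Then repeat.

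At the start of each round, the unexposed parameters are independent and uniform given the history. By the one-context bound, the round succeeds with conditional probability at most $3/4$. Each round exposes at most $T+1$ contexts, so there are at least $R=\lfloor2^\ell/(T+1)\rfloor\ge T-1$ rounds.

A fixed program is therefore correct in all contexts with probability at most $(3/4)^R$. There are at most $2^{R/5+1}$ programs of length at most $R/5$. The probability that any of them is correct everywhere is at most $2^{1-R/5}$. This proves part 2. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{lemma}[Affine forcing formulas]
\label{lem:pcp}
Let $L_0,L_1\in\mathsf{NE}$. From $c\in\bits^\ell$ one can compute in polynomial time an affine $(J,r)$-formula $\Psi_c$ with $J=\ell^{O(1)}$ and $r=\Theta(\ell)$. If $c\in L_\beta\setminus L_{1-\beta}$, then $\Psi_c$ $\frac12$-forces $\beta$. If $c\notin L_0\cup L_1$, then $\rej(w)\ge\frac12$ for every $w$.
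\end{lemma}

\begin{proof}
Apply (R3) to each $L_\gamma$ to obtain $\phi_\gamma$ and maps $Q_{\gamma,i}$. Use the variable $b$ and copies $\pi_{\gamma,0},\dots,\pi_{\gamma,p}$ of each proof. For each $\gamma$ and $\rho$, include the following clauses.
\begin{itemize}
\item For each clause of $\phi_\gamma$, substitute $\pi_{\gamma,i}(Q_{\gamma,i}\rho)$ for variable $i$ and add the literal $b\ne\gamma$.
\item For each $i\ge1$, include the two clauses expressing $\pi_{\gamma,i}(Q_{\gamma,i}\rho)=\pi_{\gamma,0}(Q_{\gamma,i}\rho)$.
\end{itemize}
The copies keep the variables of a clause distinct even when two queries coincide. Pad the clauses, and lengthen $\rho$ and the variable names by unused bits to a common length $\Theta(\ell)$. The result is affine.

If $c\in L_\beta$, set $b=\beta$, use a correct proof in all copies $\pi_{\beta,i}$, and set the other copies to zero. This satisfies the formula. Conversely, suppose $w_b=\gamma$ and $c\notin L_\gamma$. The proof $\pi_{\gamma,0}$ is rejected for at least half of the $\rho$. For each such $\rho$, a clause of one of the two kinds is violated. Both claims follow.
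\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By padding, $\mathsf E$ contains an $\EXP$-complete language. By the time hierarchy theorem, it contains a language outside $\mathsf{DTIME}(2^\ell)$. Let $L\in\mathsf E$ be their disjoint union. Then $L$ is $\EXP$-hard and has no $2^{o(\ell)}$-time algorithm.

Apply Lemma~\ref{lem:pcp} with $L_1=L$ and $L_0$ its complement. Put $M_c=M_{\Psi_c}$, using the lexicographically first satisfying assignment. Theorem~\ref{thm:compile} gives parts 1 and 2, and $q_k(M_c)=\val_k(\mathbf 1[c\in L])$. Comparing an $\varepsilon$-approximation with $1/2$ decides $L$. By part 1, oracle calls can be simulated with polynomial overhead, which preserves running time $2^{o(n)}$. This proves part 3.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:complete} and~\ref{thm:gen}}

The next lemma is the cardinality argument of~\cite{rosset}, followed by rounding.

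\begin{lemma}[Finite tables]
\label{lem:tables}
If an SCM on $G$ generates $P$, then for every $d\ge1$ some SCM on $G$ is within $1/d$ of $P$ and uses only $(|G|+\log d)^{O(1)}$ fair bits as its roots and noises.
\end{lemma}

\begin{proof}
Let $H$ be the number of roots and noises. Fix one of them. The law $P$ is an average of the conditional laws given its value, and these lie in a space of dimension $2^n-1$. By Carath\'eodory's theorem, we can replace its distribution by one on at most $2^n$ values without changing $P$. Do this for each in turn. Then approximate each distribution to within $1/(dH)$ by a function of $n+\lceil\log_2(dH)\rceil$ fair bits, and absorb these functions into the mechanisms. The errors sum to at most $1/d$.
\end{proof}

The mechanism tables of this model have exponential size. Its law and any world query can be evaluated exactly in exponential time by enumerating the fair bits.

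\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Guess mechanism tables as in Lemma~\ref{lem:tables}, verify that their law is within $1/d$ of $P$, and evaluate $q$. Under the promise, some guess passes, and every passing guess gives the correct decision. This proves membership in both classes.

For hardness, take a promise problem in both classes. There are languages $L_0,L_1\in\NEXP$ such that every promised input with answer $\beta$ lies in $L_\beta\setminus L_{1-\beta}$. Polynomial padding puts both languages in $\mathsf{NE}$. Apply Lemma~\ref{lem:pcp} and Theorem~\ref{thm:compile}. Part 3 of that theorem supplies a circuit for the observational table in polynomial time. Part 1 supplies a polynomial bound $\Lambda$. With $d=\lceil12\Lambda\rceil$, every model within $1/d$ has its target within $1/12$ of $\val_k(\beta)$. The instance therefore meets the promise and has answer $\beta$.
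\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Statement (a) includes (b).

\textbf{(b) implies (c).} Let $L\in\mathsf{NE}$. Apply Lemma~\ref{lem:pcp} with $L_0=\emptyset$ and $L_1=L$, and take the diagram and templates for $k=1$. These, and the validity of a triple, are computable in polynomial time for every $c$.

Merlin sends a polynomial-size circuit SCM on this diagram. Arthur runs $4D$ independent trials. In each he draws a uniform $z$, runs the supplied mechanisms for $X$ and $Y$ with fresh randomness, and tests validity. He accepts if all triples are valid.

If $c\in L$, then $\Obs(M_{\Psi_c})$ has a polynomial-size circuit for its table. By (b), Merlin can send a model within $1/(100D)$ of it. With a uniform instrument, this model gives an invalid triple with probability at most $1/(50D)$. Arthur then accepts with probability at least $0.92$.

If $c\notin L$, Lemmas~\ref{lem:pcp} and~\ref{lem:sound} show that every model gives an invalid triple with probability at least $1/(2D)$. Arthur accepts with probability at most $e^{-2}$. Hence $\mathsf{NE}\subseteq\mathsf{MA}$. Padding gives $\NEXP=\mathsf{MA}$, and (R4) gives (c).

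\textbf{(c) implies (a).} Consider the exponential-time verifier with input $(G,C,1^d)$ whose witness lists mechanism tables as in Lemma~\ref{lem:tables}. The entries are indexed by a variable and the inputs to its mechanism. The verifier accepts if the resulting law is within $1/d$ of $P$. By the lemma, a witness exists. By (R4), some witness is the truth table of a polynomial-size circuit. Fixing the variable index in this circuit gives a polynomial-size circuit for each mechanism, reading only the inputs that $G$ permits.
\end{proof}

\section{Proof for Section~\ref{sec:assumptions}}
\label{app:assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Write $P_c=\Obs(M_c)$ and call the variables $V_1,\dots,V_n$. With independent uniform $U_i\in[0,1)$, define
\[
V_i:=\mathbf 1\bigl[U_i<P_c(V_i=1\mid\mathrm{pa}_i)\bigr],
\]
taking the threshold to be $0$ when the parent configuration has probability zero. Since $P_c$ factorizes over $G$, this SCM generates $P_c$. By hypothesis, its answer to $q$ is $q(M_c)$. Simulating its $k$ worlds takes at most $2nk$ observational calls.

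Truncate each $U_i$ to $B=\lceil\log_2(2nk/\varepsilon)\rceil$ bits. Given the earlier variables in all worlds, $U_i$ is compared with at most $k$ thresholds. Truncation therefore changes the joint outcome with probability at most $nk2^{-B}\le\varepsilon/2$.

By Hoeffding's inequality and a union bound over the $2^\ell$ contexts, one list of $O(\ell/\varepsilon^2)$ truncated noise vectors estimates $q(M_c)$ to within $\varepsilon$ for all $c$ simultaneously. Store this list in the program. For fixed $k$ and $\varepsilon$, the program has $O(\ell n\log(2n))$ bits and makes $O(\ell n)$ calls.
\end{proof}

\end{document}
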